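# Shapley Importance without Provenance

Claude

*Autonomous unpublished manuscript*

### Approximating the Value of a Tuple Is as Easy as Testing Whether It Matters

## Abstract

Debugging a machine learning (ML) pipeline calls for the Shapley value of a *source* tuple, before joins turn it into training rows. Exact methods compile the provenance of the pipeline, which for a $d$-way join over $N$ tuples can have order $N^d$ terms. Sampling permutations avoids provenance, but can need order $N^d$ runs to see the tuple matter once.

We show that the only obstacle is to decide whether the tuple can matter *at all*. Consider a positive relational pipeline without self-joins, followed by a $K$-nearest-neighbor (KNN) model. We estimate the Shapley value of a tuple using $\tilde O(K^2/\varepsilon^2)$ such relevance tests and model evaluations. The error is $\varepsilon$ times the probability that the tuple changes the neighbors. For Boolean queries this is a relative error, so approximating a Shapley value and deciding whether it is zero have the same complexity up to polylogarithmic factors. Under standard hypotheses, we determine exactly which connected self-join-free conjunctive queries admit near-linear time.

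The underlying counting oracle also characterizes the cost of approximate inference in probabilistic databases. The probability of any self-join-free query can be approximated with polylogarithmically many ordinary evaluations, and hence in near-linear time for acyclic queries. For every constant-free union of conjunctive queries, self-joins included, we give an explicit finite list of deterministic queries whose evaluation is equivalent to approximating its probability.

## 1 Introduction

When a model misbehaves, the cause is often a few input records. The Shapley value is a standard way to assign responsibility to records, both for trained models [2, 3] and for query answers [4]. Karlaš et al. [1] joined these settings. They model an application as a positive relational query followed by a KNN classifier, and ask for the importance of the tuples in the source tables.

***The Cost of Provenance.*** Their system, DataScope, records the provenance polynomial of every training row and compiles these polynomials into decision diagrams. This gives exact values for maps, forks and one-to-many joins. Beyond those cases, two difficulties appear. Exact computation is #P-hard already for a chain of three tables [4]. Moreover, many-to-many joins make the provenance too large to write down. A chain of $d$ tables can produce order $N^d$ rows, although a nearest neighbor among them can be found in near-linear time.

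***The Cost of Sampling.*** Monte Carlo methods need no provenance, but a source tuple matters only when its join partners are present and its competitors are absent. This can have probability of order $N^{-d}$, so the number of samples grows in the same way. We therefore ask:

> *When can Shapley importance be approximated, at its own scale, for about the cost of running the pipeline?*

There is an evident necessary condition. A multiplicative approximation distinguishes zero from nonzero, so it decides whether the tuple is *relevant*, that is, whether it changes the outcome on some sub-database. Reshef et al. [6] used this to prove inapproximability. We show that the condition is also sufficient.

***Technical Contributions.***

**The first contribution** is a black-box reduction from approximating KNN Shapley values to testing relevance, with polylogarithmic overhead (Theorem 4.1). It applies to all self-join-free pipelines. With a colored version of the test it applies to all positive pipelines.

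**The second contribution** determines when the test is fast. For connected self-join-free Boolean conjunctive queries we obtain a dichotomy for near-linear time (Theorem 4.4). We also obtain a near-linear algorithm for 1-NN over chains of many-to-many joins (Corollary 4.3).

**The third contribution** concerns the counting problem behind both. We show that approximate query evaluation on tuple-independent probabilistic databases costs no more than deterministic evaluation, up to polylogarithmic factors, for all self-join-free queries (Theorem 4.2). We then characterize its cost for all constant-free unions of conjunctive queries (Theorem 4.6).

## 2 Preliminaries

Queries are fixed. The notation $\tilde O$ hides constants that depend on the query and factors polylogarithmic in $N$ and $1/\varepsilon$, where $0<\varepsilon\le 1/2$. Randomized algorithms succeed with probability $2/3$ unless stated otherwise. We describe them with exact real weights and random variables; rounding to polylogarithmically many bits has a negligible effect.

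We use the median-of-means bound: if $\mathbb E Z^2\le B\sigma^2$ with $B\ge1$, then $O(B\varepsilon^{-2}\log(1/\delta))$ independent copies of $Z$ determine $\mathbb EZ$ to within $\varepsilon\sigma$ with probability $1-\delta$.

### 2.1 Pipelines and Provenance

The source tuples form a set $V$ of size $N\ge2$. A pipeline $f$ maps each $S\subseteq V$ to a set $f(S)$ of rows. It is *positive of degree $d$* if each row $r$ has a family of *monomials*, subsets of $V$ of size at most $d$, such that $r\in f(S)$ exactly when $S$ contains one of them [9].

The pipeline is *self-join-free* if $V$ is partitioned into tables $V_1,\dots,V_d$ and every monomial has at most one tuple from each table. This allows unions, projections, arbitrary filters, row-wise feature extractors and data augmentation. Bag semantics is covered by giving each derivation its own row. The monomials appear only in our analysis and are never computed.

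A function $F:2^V\to\{0,1\}$ is *multilinear* if it is a disjunction of monomials with at most one tuple per table. The empty monomial and the empty disjunction are allowed.

### 2.2 Conjunctive Queries

A *match* of a conjunctive query (CQ) $Q$ is an assignment $h$ of its variables that sends each atom $e$ to a tuple $h(e)$ of the database. We write $h(Q)$ for the set of these tuples. Queries contain no constants, and every atom has a variable. Two variables are *adjacent* if they share an atom, and $Q$ is *connected* if this graph is connected.

The *width* of a tree decomposition is the largest fractional edge cover number of a bag by atoms. Acyclic queries have decompositions of width 1. We use three known results.

**(F1)** Given a decomposition of width $w$, one can compute in time $\tilde O(N^w)$ a relation for each bag such that their join is the set of matches. In the same time one can project the join of any sub-relations of these onto each bag [20, 21, 22].

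**(F2)** In $k$-Orthogonal Vectors, we are given $k$ sets of $n$ vectors in $\{0,1\}^m$. The task is to decide whether one vector can be chosen from each set so that no coordinate is 1 in all of them. Under the Strong Exponential Time Hypothesis (SETH), it has no $O(n^{k-\gamma}\mathrm{poly}(m))$ algorithm for any $k\ge2$ and $\gamma>0$ [23].

**(F3)** The Hyperclique Hypothesis says that, for every $k\ge 2$, a $(k+1)$-clique in a $k$-uniform hypergraph with $m$ edges cannot be detected in time $\tilde O(m)$. It implies that no cyclic self-join-free Boolean CQ can be evaluated in time $\tilde O(N)$ [24].

Both hypotheses are taken for randomized algorithms. They are used only for lower bounds.

## 3 Data Importance and Relevance

### 3.1 Formal Problem Definition

**Nearest Neighbor Utilities.** Fix a validation point and order the rows by similarity to it, breaking ties by a fixed rule. Let $\mathrm{top}(S)$ be the first $K$ rows of $f(S)$, or all of them if there are fewer. The utility is
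$$u(S)=U(\mathrm{top}(S))\in[0,1]$$
for an arbitrary function $U$. This includes majority votes, weighted votes and regression. A *neighbor query* returns $\mathrm{top}(S)$ and $u(S)$. Utilities that are additive over a validation set are handled one point at a time.

A Boolean query is the case of a single possible row, with $u=1$ if the row is present and $u=0$ otherwise.

**Shapley Value.** A set $X\subseteq V$ of *exogenous* tuples, possibly empty, is always present. The other tuples are the players. Fix a player $t$ and write $S+t$ for $S\cup\{t\}$. We say that $t$ *acts on* a set $S\not\ni t$ if $\mathrm{top}(S+t)\ne\mathrm{top}(S)$.

Let $\Pi$ be the set of players that precede $t$ in a uniformly random order. Define
$$\varphi_t=\mathbb E\big[u(X\cup\Pi+t)-u(X\cup\Pi)\big],\qquad \psi_t=\Pr[t\text{ acts on }X\cup\Pi].$$
Here $\varphi_t$ is the Shapley value, and $|\varphi_t|\le\psi_t$. Since marginal contributions of opposite signs can cancel, we measure error against $\psi_t$. For Boolean queries $\varphi_t=\psi_t$. Equality also holds for 1-NN accuracy under bag semantics when the rows derived from $t$ are exactly the correctly labeled ones.

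**Relevance.** For $W,Y\subseteq V\setminus\{t\}$, the *relevance test* is
$$\mathrm{Rel}(W,Y)=\mathbf 1\{t\text{ acts on some }S\text{ with }W\subseteq S\subseteq W\cup Y\}.$$
Equivalently, it asks whether $\psi_t>0$ when $W$ is exogenous and the players are $(Y\setminus W)+t$. It involves no counting and no probabilities.

### 3.2 Prior Work and Challenges

The multiplicative scheme of Livshits et al. [4] samples permutations, and relies on nonzero values being at least inverse polynomial. The exponent of its running time therefore grows with the query.

For query probabilities, the standard method runs the Karp–Luby algorithm on the materialized provenance [10, 11]. Van Bremen and Meel [13] avoid materialization for self-join-free CQs of bounded hypertree width. They reduce to approximate counting for tree automata, which takes polynomial but far from linear time.

**Core Technical Problem.** Dell, Lapinskas and Meeks [15, 16] reduce approximate *counting of witnesses* to decision. The quantity $\psi_t$ differs from a witness count in two ways. It is the probability of a union of heavily overlapping events. It is also not monotone: adding tuples supplies the join partners of $t$, but also supplies the competitors that make $t$ redundant.

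## 4 The Approach

### 4.1 Overview

**Theorem 4.1.** *Let $f$ be a self-join-free pipeline over $d$ tables. There is an algorithm that, with probability $1-\delta$, returns estimates of $\varphi_t$ and $\psi_t$, each with error at most $\varepsilon\psi_t$. It makes*
$$O\Big(K^2\varepsilon^{-2}\,\big(c\,d\log(N/\varepsilon)\big)^{d+2}\log(1/\delta)\Big)$$
*relevance tests and neighbor queries, where $c$ is an absolute constant, and spends $\tilde O(N)$ further time per call. For Boolean queries, relevance tests alone suffice.*

Conversely, one such estimate of $\psi_t$ answers a relevance test. So for every union of self-join-free Boolean CQs and every $\gamma\ge1$, the Shapley value can be approximated to relative error $\varepsilon$ in time $\tilde O(N^\gamma/\varepsilon^2)$ **if and only if** one can decide whether it is zero in randomized time $\tilde O(N^\gamma)$.

As in [1], the algorithm rests on a counting oracle. Ours is approximate and treats the query as a black box.

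**Theorem 4.2.** *Let $F$ be multilinear over $d$ tables. Let $S$ contain each tuple $v$ independently with probability $p_v\in\{0\}\cup[2^{-L},1]$, where $L\ge1$ is an integer. Then $\Pr[F(S)=1]$ can be estimated to relative error $\varepsilon$, with probability $1-\delta$, using*
$$O\big(d\,(5L+5)^d\,\varepsilon^{-2}\log N\,\log(1/\delta)\big)$$
*evaluations of $F$ and $\tilde O(NL)$ further time per evaluation.*

Any algorithm for the deterministic query can be used. For $L=O(\log N)$, the total time is $\tilde O(N/\varepsilon^2)$ for every acyclic self-join-free CQ. For the triangle query it is $\tilde O(N^{1.41}/\varepsilon^2)$ by [25], although the provenance can have order $N^{1.5}$ terms.

### 4.2 Pipelines with Fast Relevance Tests

**Chain pipelines** compute $R_1\bowtie\dots\bowtie R_d$, where consecutive tables are joined on an attribute that need not be a key. A row concatenates the features of its $d$ tuples. Its squared Euclidean distance to the validation point is then a sum of per-tuple costs. Ties are broken lexicographically by tuple identifiers.

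**Corollary 4.3.** *For a chain pipeline followed by 1-NN and a player $t\in R_1$, the value $\varphi_t$ can be estimated to within $\varepsilon\psi_t$ in time $\tilde O(N/\varepsilon^2)$.*

**Boolean queries** admit a full classification. Let $Q$ be a self-join-free CQ, and let $e_0$ be the atom whose relation contains $t$. A *region* is a connected set $J$ of variables that includes a variable of $e_0$. Let $\mathrm{in}(J)$ be the atoms that contain a variable of $J$, and let $\mathrm{out}(J)$ be the others. Let $\partial J$ be the variables that occur in both groups, and let $\partial_0J$ be those of them that are not in $e_0$. Define:

- $w(Q,e_0)$, the least width of a tree decomposition of $Q$ in which every $\partial_0J$ lies inside some bag;
- $\beta(Q,e_0)$, the largest number of pairwise non-adjacent variables in any $\partial_0J$.

**Theorem 4.4.** *Let $Q$ be a connected self-join-free Boolean CQ. Consider approximating, to relative error $\varepsilon$, the Shapley value of a given player in the relation of $e_0$.*

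1. *This can be done in time $\tilde O(N^{w(Q,e_0)}/\varepsilon^2)$.*
2. *If $\beta=\beta(Q,e_0)\ge2$, then under SETH it cannot be done in time $O(N^{\beta-\gamma})$ for any $\gamma>0$, even for $\varepsilon=1/2$.*
3. *Under SETH and the Hyperclique Hypothesis, time $\tilde O(N/\varepsilon^2)$ is possible if and only if $Q$ is acyclic and $\beta(Q,e_0)\le1$.*

For example, an end table of a chain of any length takes near-linear time. The middle table of a chain of five needs essentially quadratic time. For the acyclic query
$$A(y)\wedge\bigwedge_{j\le k}\big(B_j(y,x_j)\wedge C_j(x_j)\big)$$
with $e_0=A(y)$, we have $w=\beta=k$, so the two bounds match. In particular, the relevance tests in Theorem 4.1 cannot be replaced by ordinary query evaluations unless SETH fails.

### 4.3 Pipelines with Self-Joins

Given a coloring of $V$ with $d$ colors, the *colored relevance test* asks whether $t$ acts on $W\cup T$ for some $T\subseteq Y$ with at most one tuple of each color.

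**Corollary 4.5.** *For every positive pipeline of fixed degree $d$, the value $\varphi_t$ can be estimated to within $\varepsilon\psi_t$ using $\tilde O(K^2/\varepsilon^2)$ colored relevance tests and neighbor queries.*

For probabilities we obtain an equivalence. Let $Q$ be a union of Boolean CQs with at most $d$ atoms each. For databases $H'$ and $H$, write $H'\preceq H$ if some homomorphism from $H'$ to $H$ is injective on tuples. Call $H$ a *primitive model* if $H\models Q$ and every $H'\preceq H$ with $H'\models Q$ is isomorphic to $H$.

A primitive model equals the image of any match in it, so it has at most $d$ tuples. Hence there are finitely many up to isomorphism. Let $Q_H$ be the self-join-free CQ with one variable for each constant of $H$ and one atom, with its own relation symbol, for each tuple of $H$.

**Theorem 4.6.** *For every union $Q$ of Boolean CQs and every $\gamma\ge1$, the following are equivalent.*

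1. *For each primitive model $H$, the query $Q_H$ can be evaluated in randomized time $\tilde O(N^\gamma)$.*
2. *On tuple-independent databases with nonzero probabilities at least $2^{-L}$, the probability of $Q$ can be estimated to relative error $\varepsilon$ in time $\tilde O(N^\gamma L^{O(1)}/\varepsilon^2)$.*

By (F1) and (F3), under the Hyperclique Hypothesis near-linear time is possible exactly when all the $Q_H$ are acyclic. Consider the query "there is a directed walk of length $k$". For $k=3$, the primitive models are the loop, the 2-cycle and the 3-edge path, so the time is near-linear. For $k=4$, the directed triangle is primitive. Approximating the probability is then at least as hard as detecting triangles, although the query is acyclic.

**Discussion: What Is Not Covered?** The Shapley bounds are per tuple and per validation point. For classifiers the error is relative to $\psi_t$, which can exceed $|\varphi_t|$. Fitted transformers are treated as fixed, as in [1]. The polylogarithmic factors grow with $d$, and we make no experimental claims.

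## 5 Algorithm Framework: KNN Shapley from Relevance Tests

We first build a sampler for rare multilinear events. We then split a random coalition into two halves. Once the first half is fixed, relevance is a multilinear function of the second, and the sampler applies. Proofs are in Appendix A.

### 5.1 Counting Oracles from Query Evaluation

Let $\mu$ be the product distribution of Theorem 4.2, and let $\mu_d$ be its restriction to the last table. Write $F(s,A)$ for $s\subseteq V_1\cup\dots\cup V_{d-1}$ and $A\subseteq V_d$. Multilinearity gives
$$F(s,A\cup A')=F(s,A)\vee F(s,A').\tag{1}$$

A *level-$k$ set* is a union of $2^k$ independent samples from $\mu_d$. It can be drawn directly, by including each $v$ with probability $1-(1-p_v)^{2^k}$. By (1), one evaluation on such a set tests $2^k$ random tables at once.

> **Algorithm 1: Sample$(F)$**
>
> 1. If $d=0$, return $(\emptyset,F(\emptyset))$.
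> 2. Draw $k$ uniformly from $\{0,\dots,L\}$, and draw a level-$k$ set $A$.
> 3. Let $(s,\omega')=\mathrm{Sample}(F(\cdot,A))$. If $\omega'=0$, return $(\emptyset,0)$.
> 4. Draw fresh level-$k$ sets $A_1,A_2,A_3$, let $b_j=F(s,A_j)$, and put
> $$\kappa_k=\begin{cases}2^{-k}\,b_1b_2\,(1-b_3/4)-\mathbf 1\{k=0\}\,b_1/2,&k<L,\\ 2^{-L}(1+b_1/2),&k=L.\end{cases}$$
> 5. Draw $B\sim\mu_d$ conditioned on $F(s,B)=1$.
> 6. Return $\big(s\cup B,\ (L+1)\,\kappa_k\,\omega'\big)$.

The output is a sub-database with a signed weight. Testing at geometrically spaced sampling rates follows [15], and choosing a random term of a telescoping sum follows [18].

**Lemma 5.1.** *Let $P=\mathbb E_\mu F$ and $C=(5L+5)^d$. Algorithm 1 can be run with $O(d\log N)$ evaluations of $F$. Its output $(S,\omega)$ satisfies*
$$\mathbb E[\omega\,g(S)]=\mathbb E_\mu[Fg]\quad\text{for every }g,\tag{2}$$
$$\mathbb E[\omega^2g(S)]\le C\,P\,\mathbb E_\mu[Fg]\quad\text{for every }g\ge0.\tag{3}$$

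Taking $g=1$ and applying median-of-means proves Theorem 4.2. For Shapley values we need (3) with general $g$.

### 5.2 Certificates

Replacing $f$ by $f(X\cup\cdot)$, we may assume that $X=\emptyset$; calls to the original pipeline add $X$ back. All sets below are subsets of $V\setminus\{t\}$. Let $\Delta(S)=u(S+t)-u(S)$, and let $S_x$ contain each tuple independently with probability $x$. Giving the players independent uniform arrival times yields Owen's formula [17]:
$$\varphi_t=\int_0^1\mathbb E\,\Delta(S_p)\,dp,\qquad \psi_t=\int_0^1\Pr[t\text{ acts on }S_p]\,dp.\tag{4}$$

Number the tuples, and order sets $T$ by the integer $\sum_{v\in T}2^v$. A *certificate of $S$* is a pair $c=(r,T)$ such that $r\in\mathrm{top}(S+t)\setminus f(S)$ and $T$ is the first subset of $S$ with $r\in f(T+t)$. Let $\mathcal C(S)$ be the set of certificates of $S$. For $c=(r,T)$, put
$$|c|=|T|,\qquad I_c(W)=\mathbf 1\{c\in\mathcal C(W\cup T)\}.$$

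**Lemma 5.2.**

1. *We have $|\mathcal C(S)|\le K$, and $\mathcal C(S)\neq\emptyset$ exactly when $t$ acts on $S$. For each certificate, $T+t$ is a monomial of $r$, so $|T|\le d-1$.*
2. *If $(r,T)\in\mathcal C(S)$ and $T\subseteq S'\subseteq S$, then $(r,T)\in\mathcal C(S')$. In particular, $I_c$ is nonincreasing.*
3. *$\mathrm{Rel}(W,Y)=1$ exactly when some $c=(r,T)$ has $I_c(W)=1$ and $T\setminus W\subseteq Y$. Hence $\mathrm{Rel}(W,\cdot)$ is multilinear when $f$ is self-join-free.*
4. *If $t$ acts on $S$, let $T(S)$ be the set in the certificate with the most similar row. It can be found with $O(d\log N)$ neighbor queries.*

### 5.3 The Shapley Estimator

> **Algorithm 2: Trial$(a)$**, for $2^{-L}\le a\le1$
>
> 1. Draw $W\sim S_a$.
> 2. Let $(Y,\omega)=\mathrm{Sample}(\mathrm{Rel}(W,\cdot))$, with every probability equal to $a$. Put $S=W\cup Y$.
> 3. If $t$ acts on $S$ and $T(S)\subseteq Y$, return $Z_a=\omega\,(2-a)^{|T(S)|}\,\Delta(S)$. Otherwise return $Z_a=0$.

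The condition $T(S)\subseteq Y$ controls the variance. Without it, the rare sets $W$ that already contain join partners of $t$ would produce very large outputs. With it, the partners must come from the sampler, and the factor $(2-a)^{|T(S)|}$ compensates for the discarded outcomes.

**Lemma 5.3.** *Let $\rho(x)=\mathbb E|\mathcal C(S_x)|$. Then*
$$\mathbb EZ_a=\mathbb E\,\Delta(S_{2a-a^2}),\qquad \mathbb EZ_a^2\le 64^d\,C\,\rho(a/2)^2 .$$

Plain sampling has a second moment that is linear in the probability that $t$ acts. Here the bound is quadratic, at the price of halving the sampling rate. This price is harmless because (4) integrates over all rates. Drawing $a$ from a log-uniform distribution gives Theorem 4.1 (Appendix A.4).

## 6 Related Work

**Importance for ML models.** Fast KNN Shapley algorithms begin with Jia et al. [3] and extend to weighted neighbors [28, 29]. They take the training rows as explicit input. DataScope [1] adds pipelines and computes exact values, in time $O(N^4)$ for a one-to-many join. Our values are approximate, but the join is arbitrary and need not be materialized.

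**Importance for queries.** Exact algorithms and hardness results appear in [4, 5, 8], and Alizad et al. [30] study stratified sampling. Relevance appears as an obstacle to approximation in [6], and its complexity is studied in [7]. We know of no earlier reduction in the opposite direction with polylogarithmic overhead.

**Probabilistic databases and counting.** Dalvi and Suciu [12] classify exact inference. Feng et al. [14] ask whether probabilistic evaluation can match deterministic running times, for expected multiplicities under bag semantics. Theorems 4.2 and 4.6 answer the corresponding question for probabilities. The closest technique is that of Dell, Lapinskas and Meeks [15, 16]. Lemma 5.1 is an analogue of their reduction in which the vertices of the hypergraph are entire random tables.

**Other borrowed ideas.** Exposing part of a random set and working with the remaining fragments $T\setminus W$ is familiar from work on thresholds [19]. For self-joins we use color coding [26] and the Karp–Luby rule for unions [10]. Primitive models play a role similar to the quotient patterns of [27].

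## 7 Conclusion

For self-join-free pipelines, approximating Shapley importance takes polylogarithmically many relevance tests and model evaluations. Approximating a query probability takes polylogarithmically many runs of the query. Neither reduction needs provenance, and for Boolean queries both are optimal up to polylogarithmic factors. It remains open how much work can be shared when the values of all tuples are wanted, and what the exact exponent of relevance is when the bounds of Theorem 4.4 differ.

## References

[1] B. Karlaš, D. Dao, M. Interlandi, B. Li, S. Schelter, W. Wu, C. Zhang. Data debugging with Shapley importance over end-to-end machine learning pipelines. arXiv:2204.11131, 2022.

[2] A. Ghorbani, J. Zou. Data Shapley: Equitable valuation of data for machine learning. ICML 2019.

[3] R. Jia et al. Efficient task-specific data valuation for nearest neighbor algorithms. PVLDB, 2019.

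[4] E. Livshits, L. Bertossi, B. Kimelfeld, M. Sebag. The Shapley value of tuples in query answering. LMCS, 2021.

[5] D. Deutch, N. Frost, B. Kimelfeld, M. Monet. Computing the Shapley value of facts in query answering. SIGMOD 2022.

[6] A. Reshef, B. Kimelfeld, E. Livshits. The impact of negation on the complexity of the Shapley value in conjunctive queries. PODS 2020.

[7] M. Bienvenu, D. Figueira, P. Lafourcade. How hard is it to decide if a fact is relevant to a query? arXiv:2604.22422, 2026.

[8] C. Standke, B. Kimelfeld. Tractability frontiers of the Shapley value for aggregate conjunctive queries. arXiv:2509.13565, 2025.

[9] T. J. Green, G. Karvounarakis, V. Tannen. Provenance semirings. PODS 2007.

[10] R. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. J. Algorithms, 1989.

[11] E. Grädel, Y. Gurevich, C. Hirsch. The complexity of query reliability. PODS 1998.

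[12] N. Dalvi, D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. JACM, 2012.

[13] T. van Bremen, K. Meel. Probabilistic query evaluation: The combined FPRAS landscape. PODS 2023.

[14] S. Feng, B. Glavic, A. Huber, O. Kennedy, A. Rudra. Computing expected multiplicities for bag-TIDBs with bounded multiplicities. Preprint, 2022.

[15] H. Dell, J. Lapinskas, K. Meeks. Approximately counting and sampling small witnesses using a colourful decision oracle. SODA 2020.

[16] H. Dell, J. Lapinskas, K. Meeks. Nearly optimal independence oracle algorithms for edge estimation in hypergraphs. arXiv:2211.03874.

[17] G. Owen. Multilinear extensions of games. Management Science, 1972.

[18] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

[19] J. Park, H. T. Pham. A proof of the Kahn–Kalai conjecture. JAMS, 2024.

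[20] M. Yannakakis. Algorithms for acyclic database schemes. VLDB 1981.

[21] M. Grohe, D. Marx. Constraint solving via fractional edge covers. ACM Trans. Algorithms, 2014.

[22] H. Ngo, E. Porat, C. Ré, A. Rudra. Worst-case optimal join algorithms. JACM, 2018.

[23] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. TCS, 2005.

[24] J. Brault-Baron. De la pertinence de l'énumération: complexité en logiques propositionnelle et du premier ordre. PhD thesis, Université de Caen, 2013.

[25] N. Alon, R. Yuster, U. Zwick. Finding and counting given length cycles. Algorithmica, 1997.

[26] N. Alon, R. Yuster, U. Zwick. Color-coding. JACM, 1995.

[27] R. Curticapean, H. Dell, D. Marx. Homomorphisms are a good basis for counting small subgraphs. STOC 2017.

[28] J. T. Wang, P. Mittal, R. Jia. Efficient Data Shapley for weighted nearest neighbor algorithms. arXiv:2401.11103, 2024.

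[29] Z. Lyu, L. Peng. Exact and certified Data Shapley for weighted nearest neighbor regression. arXiv:2607.11956, 2026.

[30] A. Alizad et al. Relation-stratified sampling for Shapley values estimation in relational databases. arXiv:2511.22035, 2025.

## A Proofs and Details

### A.1 Proof of Lemma 5.1

We use induction on $d$. For $d=0$ we have $\omega=P\in\{0,1\}$, and both claims hold.

Let $d\ge1$. For fixed $s$, put $q=\Pr_{B\sim\mu_d}[F(s,B)=1]$. By (1), either $q=0$ or $q\ge2^{-L}$. Also by (1), a level-$k$ set satisfies $F(s,\cdot)$ with probability $q_k=1-(1-q)^{2^k}$. Note that $q_{k+1}=2q_k-q_k^2$ and $q_k\le2^kq$.

**The weights.** We claim that, if $q>0$,
$$\sum_{k=0}^Lq_k\,\mathbb E\kappa_k=q,\qquad \sum_{k=0}^L2^k\,\mathbb E\kappa_k^2\le5q.\tag{5}$$

Let $\theta(x)=x+x^2/2$. Expanding gives
$$\theta(q_k)-\tfrac12\theta(q_{k+1})=q_k^3-\tfrac14q_k^4.$$
So the terms $k<L$ of the first sum telescope to $\theta(q)-2^{-L}\theta(q_L)-q^2/2$. The term $k=L$ equals $2^{-L}\theta(q_L)$. The total is $q$.

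In the second sum, $|\kappa_0|\le b_1/2$, so the term $k=0$ is at most $q/4$. For $0<k<L$, the term is at most
$$2^{-k}q_k^2=2^{1-k}q_k-2^{-k}q_{k+1},$$
and these terms add up to at most $q_1\le2q$. The last term is at most $\frac94 2^{-L}\le\frac94q$. This proves (5).

**The moments.** Let $\bar g(s)=\mathbb E[g(s\cup B)\mid F(s,B)=1]$, with $\bar g(s)=0$ if $q=0$. Below, $\mathbb E_s$ refers to $\mu$ on the first $d-1$ tables. The function $F(\cdot,A)$ is multilinear, so the induction hypothesis applies to it. By (3) for that function, $\omega'\neq0$ implies $F(s,A)=1$ almost surely. Then $q>0$, so step 5 is well defined.

Conditioning on $k$ and $A$ and using (2) inductively gives
$$\mathbb E[\omega g(S)]=\sum_k\mathbb E_A\mathbb E_s\big[F(s,A)\,(\mathbb E\kappa_k)\,\bar g\big]=\mathbb E_s\Big[\bar g\sum_kq_k\mathbb E\kappa_k\Big]=\mathbb E_s[q\bar g]=\mathbb E_\mu[Fg].$$

Let $P_A=\mathbb E_sF(s,A)$. For a level-$k$ set, $\mathbb E_AP_A=\mathbb E_sq_k\le2^kP$. Put $C'=(5L+5)^{d-1}$. For $g\ge0$, we use (3) inductively and bound $F(s,A)$ by 1:
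$$\begin{aligned}\mathbb E[\omega^2g(S)]&\le(L+1)\,C'\sum_k\mathbb E_A[P_A]\;\mathbb E_s\big[(\mathbb E\kappa_k^2)\,\bar g\big]\\&\le(L+1)\,C'P\;\mathbb E_s\Big[\bar g\sum_k2^k\mathbb E\kappa_k^2\Big]\le C\,P\,\mathbb E_s[q\bar g].\end{aligned}$$
This is (3).

**Implementing step 5.** Imagine independent samples $B_1,B_2,\ldots$ from $\mu_d$, and let $\tau$ be the least $j$ with $F(s,B_j)=1$. Then $B_\tau$ has the required law.

For each $v\in V_d$ with $p_v>0$, draw only the index $\tau_v$ of the first sample that contains $v$. This is a geometric variable. By (1), $\tau$ is the least $j\ge1$ with $F(s,\{v:\tau_v\le j\})=1$. It equals 1 or some $\tau_v$, so binary search finds it with $O(\log N)$ evaluations.

Given all the $\tau_v$, the set $B_\tau$ contains every $v$ with $\tau_v=\tau$ and no $v$ with $\tau_v>\tau$. It contains each remaining $v$ independently with probability $p_v$. There is one recursive call per table, so the total is $O(d\log N)$ evaluations. ∎

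### A.2 Proof of Lemma 5.2

**(1)** Each row has at most one certificate, so $|\mathcal C(S)|\le K$. Since $f(S)\subseteq f(S+t)$, we have $\mathrm{top}(S+t)=\mathrm{top}(S)$ exactly when $\mathrm{top}(S+t)\subseteq f(S)$. For a certificate $(r,T)$, some monomial $m$ of $r$ lies in $T+t$. It contains $t$ because $r\notin f(S)$. Proper subsets come earlier in our order, so $T=m\setminus\{t\}$.

**(2)** We have $r\in f(S'+t)\subseteq f(S+t)$, so $r\in\mathrm{top}(S'+t)$. Also $r\notin f(S')$. The set $T$ is first among the suitable subsets of $S$, and hence among those of $S'$.

**(3)** If $I_c(W)=1$ and $T\setminus W\subseteq Y$, then $t$ acts on $W\cup T\subseteq W\cup Y$. Conversely, suppose that $t$ acts on $S$, where $W\subseteq S\subseteq W\cup Y$. Any $c\in\mathcal C(S)$ has $T\setminus W\subseteq Y$, and $I_c(W)=1$ by (2).

**(4)** A row of $\mathrm{top}(S+t)$ lies in $f(S)$ exactly when it lies in $\mathrm{top}(S)$. So two neighbor queries identify $r$. For $S'\subseteq S$, the condition $r\in f(S'+t)$ is equivalent to $r\in\mathrm{top}(S'+t)$.

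Use binary search to find the shortest prefix of $S$ that yields $r$ together with $t$. If it is empty, stop. Otherwise its last tuple is the largest element of $T(S)$. Keep that tuple, and repeat on the tuples before it. There are at most $d$ rounds. ∎

### A.3 Proof of Lemma 5.3

Write $Z_a=\omega\,g_W(Y)$, where $S=W\cup Y$ and
$$g_W(Y)=\mathbf 1\{t\text{ acts on }S,\ T(S)\subseteq Y\}\,(2-a)^{|T(S)|}\,\Delta(S).$$

**The mean.** The function $g_W$ vanishes unless $\mathrm{Rel}(W,Y)=1$. By (2), $\mathbb EZ_a$ is therefore the mean of $g_W(Y)$ for independent $W,Y\sim S_a$. In that experiment $S\sim S_{2a-a^2}$. Given $S$, each of its elements lies in $Y$ independently with probability $1/(2-a)$. So $T(S)\subseteq Y$ has conditional probability $(2-a)^{-|T(S)|}$, which gives the first claim.

**The second moment.** Sums over $c=(r,T)$ range over all pairs that are a certificate of some set. Since $I_c(W)$ does not depend on $W\cap T$,
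$$\rho(x)=\sum_cx^{|c|}\,\mathbb EI_c(S_x).\tag{6}$$

Define the nonincreasing function $G(W)=\sum_ca^{|c|}I_c(W)$. Lemma 5.2 and union bounds over $Y\sim S_a$ give
$$\mathbb E_Y\,g_W(Y)^2\le4^d\,G(W),\qquad P(W):=\mathbb E_Y\mathrm{Rel}(W,Y)\le\sum_ca^{|T\setminus W|}I_c(W).$$
By (3), $\mathbb EZ_a^2\le4^dC\,\mathbb E[P(W)G(W)]$.

Fix $c$. We have $I_c(W)=I_c(W\setminus T)$ and $G(W)\le G(W\setminus T)$. The factor $a^{|T\setminus W|}$ is independent of $W\setminus T$, and its mean is $(2a-a^2)^{|c|}$. Therefore
$$\mathbb E[P(W)G(W)]\le\sum_c(2a)^{|c|}\;\mathbb E\big[I_c(W\setminus T)\,G(W\setminus T)\big].$$

Couple $W$ so that it contains $W_1\cup W_2$, where $W_1,W_2\sim S_{a/2}$ are independent. Both factors are nonincreasing, so the last expectation is at most
$$\mathbb EI_c(W_1)\cdot\mathbb EG(W_2\setminus T).$$

The event $W_2\cap T=\emptyset$ is independent of $W_2\setminus T$ and has probability at least $2^{-d}$. Together with (6), this gives
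$$\mathbb EG(W_2\setminus T)\le2^d\,\mathbb EG(W_2)\le4^d\rho(a/2).$$
By (6) again, $\sum_c(2a)^{|c|}\,\mathbb EI_c(W_1)\le4^d\rho(a/2)$. Hence $\mathbb E[P(W)G(W)]\le16^d\rho(a/2)^2$, as required. ∎

### A.4 Proof of Theorem 4.1

If $\psi_t=0$, then $t$ never acts and every trial returns the correct value 0. Otherwise, by Lemma 5.2, $t$ acts on some set $T$ with $|T|\le d-1$. With $n\le N$ players,
$$\psi_t\ge\Pr[\Pi=T]=\frac1n\binom{n-1}{|T|}^{-1}\ge N^{-d}.$$

Put $a_0=\varepsilon N^{-d}/4$, $\ell=\ln(1/a_0)$ and $L=\lceil\log_2(1/a_0)\rceil$. Draw $a$ with density $1/(a\ell)$ on $[a_0,1]$, and let
$$Z=2(1-a)\,a\ell\,Z_a .$$
Substituting $p=2a-a^2$ in (4) and using Lemma 5.3 gives $|\mathbb EZ-\varphi_t|\le2a_0\le\varepsilon\psi_t/2$.

By (4) and Lemma 5.2(1), $\int_0^1\rho\le K\psi_t$. By (6) and the monotonicity of $I_c$, we have $\rho(y)\ge(y/x)^{d-1}\rho(x)$ for $y\le x$. Integrating over $y\in[0,x]$ gives $x\rho(x)\le dK\psi_t$. Thus
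$$\mathbb EZ^2\le4\ell\,64^dC\int_0^1a\,\rho(a/2)^2\,da\le4\ell\,64^dC\cdot2dK\psi_t\cdot2K\psi_t .$$

Median-of-means with $O(d\ell\,64^dCK^2\varepsilon^{-2}\log(1/\delta))$ trials estimates $\mathbb EZ$ to within $\varepsilon\psi_t/2$. Each trial makes $O(d\log N)$ calls, and $\ell,L=O(d\log(N/\varepsilon))$. This gives the stated bound. To estimate $\psi_t$, replace $\Delta(S)$ by the indicator that $t$ acts on $S$.

For a Boolean query, $\mathrm{Rel}(S,\emptyset)$ tells whether $t$ acts on $S$, in which case $\Delta(S)=1$. For such $S$ and $S'\subseteq S$, the query holds on $S'+t$ exactly when $\mathrm{Rel}(S',\emptyset)=1$. So no neighbor queries are needed. ∎

### A.5 Proof of Corollary 4.3

View the tuples as edges of a layered graph. Its inner vertices are the values of the join attributes, all $R_1$-edges leave a common source, and all $R_d$-edges enter a common sink. Rows are source–sink paths.

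Give a tuple of $R_j$ a vector cost, with its distance term in coordinate 0 and its identifier in coordinate $j$. Compare costs lexicographically. Distinct paths from the source to a vertex then have distinct costs. A neighbor query is a shortest-path computation and takes time $\tilde O(N)$.

Let $b(y)$ be the least cost of a path in $W$ from the source to $y$, or $\infty$ if there is none. Call a path in $W\cup Y+t$ *admissible* if it starts with $t$ and each nonempty prefix, ending at $y$, costs less than $b(y)$. We claim that $\mathrm{Rel}(W,Y)=1$ exactly when an admissible path reaches the sink.

Suppose that $t$ acts on $S$, where $W\subseteq S\subseteq W\cup Y$. The best path in $S+t$ starts with $t$. It is admissible, since otherwise replacing a prefix by a path in $W$ would improve it.

Conversely, let $\pi$ be an admissible path to the sink, and let $\pi'$ be the best path in $W\cup\pi$. Suppose that $\pi'$ avoids $t$. Let $y$ be its first vertex after the source that lies on $\pi$. Up to $y$, the path $\pi'$ uses no edge of $\pi$, so this prefix lies in $W$ and costs at least $b(y)$. Replacing it by the prefix of $\pi$ improves $\pi'$, a contradiction. Hence $t$ acts on $(W\cup\pi)\setminus\{t\}$.

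To run the test, process the layers in order and keep the cheapest admissible path to each vertex. This takes time $\tilde O(N)$. Now apply Theorem 4.1. ∎

### A.6 Proof of Theorem 4.4

Call a match $h$ in $W\cup Y+t$ with $h(e_0)=t$ *essential* if $Q$ is false on $(W\cup h(Q))\setminus\{t\}$. If $h$ is essential, then $t$ acts on that set. If $t$ acts on some $S$ between $W$ and $W\cup Y$, then every match in $S+t$ is essential. So $\mathrm{Rel}(W,Y)=1$ exactly when an essential match exists.

**Lemma A.1.** *A match $h$ in $W\cup Y+t$ with $h(e_0)=t$ fails to be essential if and only if, for some region $J$, the atoms $\mathrm{in}(J)$ have a match in $W$ that agrees with $h$ on $\partial J$.*

*Proof.* Given such a partial match, complete it with $h$ on $\mathrm{out}(J)$. Since $e_0\in\mathrm{in}(J)$, the result is a match in $(W\cup h(Q))\setminus\{t\}$.

Conversely, let $h'$ be a match in that set. It differs from $h$ on some variable of $e_0$. Let $J$ be the connected component of this variable among the variables on which $h$ and $h'$ differ.

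Every $e\in\mathrm{in}(J)$ has $h'(e)\neq h(e)$. As $Q$ is self-join-free, this forces $h'(e)\in W$. A variable of $\partial J$ is adjacent to $J$ and lies outside $J$, so $h$ and $h'$ agree on it. ∎

**Part 1.** Fix a decomposition that attains $w=w(Q,e_0)$. For each region $J$, evaluate $Q$ on the following database:

- Atoms in $\mathrm{in}(J)$ read those tuples of $W$ that agree with $t$ on the variables of $\partial J\setminus\partial_0J$.
- Atoms in $\mathrm{out}(J)$ read $W\cup Y$.

Call the projections of its matches onto $\partial_0J$ *forbidden*. Since $\partial_0J$ lies in a bag, (F1) computes them in time $\tilde O(N^w)$. By Lemma A.1 and the completion in its proof, a match through $t$ is essential exactly when it has no forbidden projection.

Now compute the bag relations with $e_0$ reading $\{t\}$ and the other atoms reading $W\cup Y$. Delete the bag tuples that have a forbidden projection, and test whether the join is nonempty. This decides relevance in time $\tilde O(N^w)$, and Theorem 4.1 applies.

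**Part 2.** Let $x_1,\dots,x_\beta\in\partial_0J$ be pairwise non-adjacent. None of them lies in $J$ or in $e_0$. Take an Orthogonal Vectors instance $A_1,\dots,A_\beta\subseteq\{0,1\}^m$. For $\alpha\in A_1\times\dots\times A_\beta$, let $h_\alpha$ send $x_j$ to $\alpha_j$ and every other variable to a symbol $*$.

The players are all the tuples $h_\alpha(e)$. No atom contains two of the $x_j$, so there are $O(n)$ players. The atom $e_0$ has exactly one, which we take as $t$.

Each atom in $\mathrm{in}(J)$ also receives exogenous tuples. Such a tuple gives all the atom's variables in $J$ a common value $i\in[m]$. If the atom contains $x_j$, the tuple gives it any vector of $A_j$ whose $i$-th coordinate is 1. All other variables receive $*$. In total $N=O(nm)$.

Since $J$ is connected, every match gives its variables a common value. The matches with value $*$ are exactly the $h_\alpha$, and these are exactly the matches through $t$.

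Consider a match with value $i\in[m]$ in $(X\cup h_\alpha(Q))\setminus\{t\}$. Each $x_j$ occurs in $\mathrm{out}(J)$, where only the tuples of $h_\alpha$ are available, so $x_j=\alpha_j$. Each $x_j$ also occurs in $\mathrm{in}(J)$. So such a match exists exactly when every $\alpha_j$ has a 1 in coordinate $i$.

Thus $h_\alpha$ is essential exactly when $\alpha$ solves the instance, and $\varphi_t>0$ exactly when a solution exists. Apply (F2).

**Part 3.** If $\beta\le1$, each $\partial_0J$ is a clique and therefore lies in a bag of every tree decomposition. If $Q$ is also acyclic, then $w=1$ and Part 1 applies. If $\beta\ge2$, Part 2 applies.

Finally, let $Q$ be cyclic. Given a database, make all its tuples exogenous. Add one match on fresh constants, and take its tuples as the players, with $t$ the tuple of $e_0$. By connectivity, no match mixes old and fresh constants. So $\varphi_t>0$ exactly when $Q$ is false on the given database. Apply (F3). ∎

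### A.7 Proofs of Corollary 4.5 and Theorem 4.6

**Unions.** Let $F=F_1\vee\dots\vee F_R$, where each $F_j$ is multilinear for its own partition of $V$ into $d$ classes. Choose $j$ uniformly, run $\mathrm{Sample}(F_j)$, and multiply the weight by $R\prod_{l<j}(1-F_l(S))$.

The functions $F_j\prod_{l<j}(1-F_l)$ sum to $F$, and $\mathbb E_\mu F_j\le\mathbb E_\mu F$. Hence (2) and (3) hold for $F$, with $RC$ in place of $C$.

**Colorings.** Draw $\lceil d^d(d\ln N+3)\rceil$ uniform colorings $\chi:V\to[d]$. There are at most $2N^d$ nonempty sequences of at most $d$ distinct tuples. A fixed sequence receives the colors $1,2,\ldots$ in order with probability at least $d^{-d}$ under each coloring. So, with probability at least $1-2e^{-3}>0.9$, every sequence is colored in this way by some $\chi$. We assume this below, and run the remaining steps with failure probability at most $0.1$.

**Proof of Corollary 4.5.** For fixed $W$ and $\chi$, the colored test is multilinear in $Y$ with respect to the color classes. By Lemma 5.2(3), the disjunction of these tests over our colorings is $\mathrm{Rel}(W,\cdot)$. Use the union sampler in Algorithm 2. Appendices A.2–A.4 used self-join-freeness only to obtain (2) and (3), so they apply with $C$ multiplied by $O(\log N)$. ∎

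**Proof of Theorem 4.6, (1) ⇒ (2).** We first show that $S\models Q$ exactly when $H\preceq S$ for some primitive $H$. One direction holds because homomorphisms preserve $Q$.

For the other, among the models $H\preceq S$ choose one with the fewest tuples and, subject to that, the most constants. Let $H'\preceq H$ be a model. The homomorphism from $H'$ to $H$ is bijective on tuples, and hence surjective on constants. By the choice of $H$, it is also bijective on constants, so it is an isomorphism. Thus $H$ is primitive.

Let $F_{H,\chi}(S)$ be the value of $Q_H$ when its $j$-th atom reads those tuples of $S$ that have color $j$ and the relation symbol of the $j$-th tuple of $H$. This function is multilinear, and $Q$ is the disjunction of the $O(\log N)$ functions $F_{H,\chi}$. Apply the union sampler with $g=1$, followed by median-of-means. Repeating each randomized evaluation logarithmically many times makes all evaluations correct with high probability.

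**(2) ⇒ (1).** Let $H$ be primitive with $k$ tuples, and take an instance of $Q_H$ with $N$ tuples. For each tuple $R(c_1,\dots,c_m)$ of $H$ and each tuple $(a_1,\dots,a_m)$ in the relation of the corresponding atom, create
$$R\big((c_1,a_1),\dots,(c_m,a_m)\big).$$
Let $\pi$ be the homomorphism to $H$ that keeps first coordinates. A match of $Q_H$ gives a copy of $H$ in the new database, which is a model of $Q$ with $k$ tuples.

Conversely, let $S$ be a sub-database with $S\models Q$ and $|S|\le k$. Then $\pi(S)\subseteq H$ is a model, so primitivity gives $\pi(S)=H$. Hence $\pi$ is bijective on the tuples of $S$, so $S\preceq H$, and $S$ is isomorphic to $H$. In particular, $S$ and $H$ have equally many constants, so $\pi$ is also bijective on constants. Its inverse gives a match of $Q_H$.

Give every tuple probability $p=1/(8N^d)$, so that $L=O(\log N)$. If $Q_H$ is true, then $\Pr[Q]\ge p^k$. Otherwise every minimal model has between $k+1$ and $d$ tuples, and
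$$\Pr[Q]\le N^dp^{k+1}=p^k/8 .$$
An estimate with $\varepsilon=1/2$ distinguishes the two cases. ∎
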